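\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Dn}{\mathcal{D}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Mir}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{How a Weakly Coupled Excitatory Pool Self-Assembles\\ the Two Streams of Gradient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

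\noindent\textbf{Abstract}\par\noindent
Circuit models of gradient learning commonly begin with two streams of neurons, one for inference and one for errors. We prove that the heterosynaptic rule of Liao et al.\ can build these streams itself. The setting is a single pool of identical nonlinear neurons with nonnegative weights, loop gain at most $1/2$, positive stimuli and a weak error signal. Plasticity is averaged over the data and includes a small constant decay. Every equilibrium is then a two-stream circuit: driving synapses lie only within the streams and modulatory synapses only between them. Suppose further that modulatory contacts are reciprocal and compete, and that modulation is matched to the slope of the activation function. Then the neurons almost surely pair up. From \emph{every} value of the driving weights, the streams subsequently separate, exactly and permanently, within an explicit time. After that the inference weights follow the projected gradient of the regularized loss, up to an exponentially decaying error. If the pairs form first and the initial weights are small and generic, every pair is recruited, and the pool tracks gradient descent almost from the start.

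\medskip
\noindent\textbf{Significance}\par\noindent
Gradient learning appears to require a developmental program that decides which neurons will carry errors and keeps them apart from those that carry percepts. In the model studied here, the learning rule does this job. Applied uniformly to weak excitatory connections, it removes the synapses through which the two signals would mix. In a paired pool it also assigns the roles and turns one half of the pool into the gradient-computing mirror of the other, with no cell types and no alternating phases.

\medskip
\noindent\textbf{Keywords:} Self-assembly $|$ Heterosynaptic plasticity $|$ Symmetry breaking $|$ Dale's law $|$ Gradient descent

\section{Introduction}

A circuit that computes gradients has a good deal of structure. Some neurons represent the stimulus and others represent errors. The second group mirrors the first, and neither may drive the other. Liao et al.\ \cite{liao} argue that a model of biological learning should explain how such structure comes to exist. They rank models by how much they derive from local rules: the inference weights, then the circuit that trains them, then the scaffold on which that circuit sits.

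Their Self-Assembling Motif (SAM) addresses the second level. Four families of synapses follow heterosynaptic rules, and the updates approximate preconditioned gradient descent provided that a pathway alignment error is small. The scaffold is assumed: there are two streams, with driving synapses within them and modulatory synapses between them. Liao et al.\ describe the emergence of the streams and their roles as the strongest form of their program. The evidence for it is a set of simulations in which an evolutionary search selects the wiring \cite{ziyin}. We know of no proof that a learning rule can produce this scaffold.

There is a concrete obstacle. The rule changes a synapse by the product of its presynaptic activity and the modulatory input of its target. An error neuron receives inference activity as its modulatory input. A driving synapse from an inference neuron onto an error neuron would therefore see the product of two large signals. The synapses that most need to stay absent are the ones the rule pushes hardest.

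This push can instead be used to build the scaffold. On a given scaffold, the rule has two equivalent sign conventions, because errors can be coded with either sign. Without a scaffold the conventions differ. Choose the depressing one, and let the neurons be excitatory, so that weights cannot become negative. The unwanted synapses are then held at zero.

We prove three results about the resulting system. All of them assume positive stimuli, weak errors, a loop gain of at most $1/2$, and data-averaged plasticity with a small constant decay.
\begin{enumerate}[noitemsep]
\item With the SAM rules at every synapse of an unstructured pool, every equilibrium is a two-stream circuit, and two-stream circuits are never left (Theorem~\ref{thm:streams}).
\item With competition among reciprocal modulatory contacts and a matched gain function, the neurons almost surely pair up. The pool then reaches a two-stream circuit from any driving weights in an explicit time, and it converges to exact gradient learning. No alignment hypothesis is needed (Theorem~\ref{thm:main}).
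\item If a paired pool starts from small generic weights, each pair supplies one active inference neuron, and the streams separate before any appreciable learning has taken place (Theorem~\ref{thm:recruit}).
\end{enumerate}
The network that emerges is recurrent. We do not show that it becomes layered or free of loops.

\section{Related Work}

\subsection{Learning on a given architecture}
Feedback alignment \cite{lillicrap}, weight mirrors and the Kolen--Pollack rule \cite{kolen,akrout}, and product feedback alignment \cite{jian} avoid copying weights, but their feedback routes are laid out in advance. The same is true of dendritic microcircuits \cite{sacramento}, of predictive coding with learned error connections \cite{millidge}, and of a recent circuit that computes gradients under Dale's law \cite{abel}. Ziyin et al.\ \cite{ziyin} allow general wiring and obtain gradient learning under conditions of stationarity and sign consistency. Huh \cite{huh} lists open problems for SAM, among them its loss of neuron-specific derivatives and its alternating phases.

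We use several ideas from this literature. That equal updates and decay make two weights agree is due to Kolen and Pollack \cite{kolen}. The circuit that our pool becomes is the recurrent backpropagation network of Almeida \cite{almeida} and Pineda \cite{pineda}. Our Lyapunov function is a version of LeCun's Lagrangian \cite{lecun} in which states and multipliers play interchangeable parts. We differentiate it by the envelope argument familiar from equilibrium propagation \cite{scellier}, which needs no streams but assumes symmetric weights and compares two phases. Units with two coupled states also appear in dual propagation \cite{hoier}, with prescribed roles.

\subsection{Competition in development}
Competition and bounded weights segregate the inputs from the two eyes in classical models of ocular dominance \cite{miller}, and mutual inhibition gives neighboring cells different fates \cite{collier}. Our pairing rule is a standard competitive system \cite{vanooyen}. Its analysis is the usual one relating such systems to maximal cliques and independent sets \cite{bomze}, and Liao et al.\ already suggest winner-take-all competition as a source of one-to-one contacts. The conserved quantity in Theorem~\ref{thm:recruit} is Lanchester's square law \cite{lanchester}. Our contribution is that the rule which performs gradient descent also creates the streams.

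\section{Results}

\subsection{A pool with no streams}

The pool has $N$ identical neurons. Each has a driving input $h_i$, an activity $a_i$ measured from rest, and a modulatory input $m_i$ that scales its driving output $r_i$. There are $d$ stimulus lines, $q$ readout units and $q$ error lines. Any neuron may be connected to any of these and to any other neuron. On a sample $(x,y)$ the activity solves
\begin{equation}\label{eq:pool}
\begin{gathered}
h=Bx+Ar+\bar Ce,\qquad a=\sigma(h),\qquad m=Ja,\qquad r=g(m)\odot a,\\
\hat y=Cr,\qquad e=\eps\,\nabla_{\hat y}F(\hat y,y).
\end{gathered}
\end{equation}
Here $A$ holds the driving synapses within the pool, $J$ holds the modulatory synapses, $F$ is the loss, and $\eps>0$ sets the strength of the error. Stimulus and error are present together. Nothing tells a neuron which of them it is carrying.

\begin{assumption}[Standing hypotheses]\label{ass}\leavevmode
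\begin{enumerate}[label=(\roman*),noitemsep]
\item \emph{Data.} The training set is finite, $\E$ is the average over it, and $x\in[\xi,1]^d$ for some $\xi>0$.
\item \emph{Neurons.} The activation $\sigma$ is $C^2$ on $[-R,R]$ with $\sigma'>0$. For some $\theta\in(0,R/4]$, it satisfies $\sigma(h)=h$ when $|h|\le\theta$. The gain $g$ is positive and $C^1$ on the range of $\sigma$. Put
\[
M=\max\sigma'\cdot\bigl(\max g+\max|\sigma|\cdot\max|g'|\bigr).
\]
\item \emph{Loss.} $F$ is $C^2$ in $\hat y$. On $\|\hat y\|_\infty\le MR$, the number $\Gamma$ bounds $|F|$, $\|\nabla F\|_\infty$ and the sup-norm Lipschitz constant of $\nabla F$.
\item \emph{Weights.} All weights are nonnegative. Row and column sums are at most $1/(2M)$ for $A$, and at most $1$ for $C$ and $\bar C$. Row sums are at most $R/4$ for $B$, and at most $1$ for $J$.
\end{enumerate}
\end{assumption}

The bound on $A$ says that the loop gain is at most $1/2$. For small $\eps$ it gives \eqref{eq:pool} a unique solution (SI Theory, Lemma~\ref{lem:state}).

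\paragraph{Notation.} We write $w=(A,B,C,\bar C)$ for the driving weights and $\Wset$ for the set allowed by (iv). A single synapse $s$ has weight $w_s$. When $J$ is the matrix of a perfect matching, $\bar\imath$ is the partner of neuron $i$.

\paragraph{Heterosynaptic learning.} Every driving synapse has velocity
\begin{equation}\label{eq:rule}
v_s=-\E[\mathrm{post}_s\cdot\mathrm{pre}_s]-\eps(\lambda w_s+\mu),\qquad \lambda,\mu\in(0,1],
\end{equation}
and the motion is projected so that (iv) continues to hold. The factor $\mathrm{pre}_s$ is the signal that the synapse carries. The factor $\mathrm{post}_s$ is the modulatory input of its target, multiplied by the target's slope. This is $p_i=\sigma'(h_i)m_i$ for a pool neuron and $e_k$ for a readout unit. The products are thus
\[
A_{ij}:\ p_ir_j,\qquad B_{ik}:\ p_ix_k,\qquad \bar C_{ik}:\ p_ie_k,\qquad C_{kj}:\ e_kr_j .
\]
We consider two regimes for the modulatory synapses.
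\begin{itemize}[leftmargin=15pt]
\item \emph{Plain regime.} The weight $J_{ij}$ also follows \eqref{eq:rule}, with product $a_ia_j$. This is the cross-stream rule of SAM.
\item \emph{Competitive regime.} Here $N=2n$. Every two neurons share a reciprocal contact of size $z_{ij}=z_{ji}>0$, with $\sum_{j\ne i}z_{ij}\le1$ initially. Contacts on the same neuron compete, and only large ones transmit:
\begin{equation}\label{eq:compete}
\dot z_{ij}=z_{ij}\Bigl(1-z_{ij}-2\sum_{k\ne i,j}(z_{ik}+z_{jk})\Bigr),\qquad
J_{ij}=\min\{1,(4z_{ij}-2)_+\},\qquad J_{ii}=0 .
\end{equation}
\end{itemize}
In both regimes the equations are unchanged by any relabeling of the neurons.

\subsection{The learning rule creates two streams}

\begin{definition}\label{def:two}
A state is \emph{two-stream} if the pool can be partitioned into sets $\Up$ and $\Dn$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item no driving synapse joins $\Up$ and $\Dn$, in either direction;
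\item stimulus lines and readout units contact only $\Up$, and error lines contact only $\Dn$;
\item every modulatory synapse joins $\Up$ and $\Dn$.
\end{enumerate}
We call the synapses excluded here \emph{forbidden}. Their weights must be exactly zero.
\end{definition}

In such a state the blocks $A_{\Up\Up}$, $A_{\Dn\Dn}$, $J_{\Dn\Up}$ and $J_{\Up\Dn}$ are the four pathways $W,\bar W,V,\bar V$ of SAM. Take $g\equiv1$, and reverse the sign of $e$ and of the activity in $\Dn$. The activity-dependent terms of the plain regime then become the four rules of \cite{liao}.

\begin{theorem}[Emergence of the streams]\label{thm:streams}
Under Assumption~\ref{ass} there are $\eps_0>0$, depending only on $\sigma,g,R,\Gamma,\xi,\mu$, and $K$, depending only on $\sigma,g,R,\Gamma$, such that the following holds for $\eps\le\eps_0$. Suppose that the pool is in the plain regime, or that $J$ is a fixed perfect matching.
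\begin{enumerate}[label=(\alph*)]
\item On every trajectory, every neuron satisfies
$\displaystyle\frac1T\int_0^T\E|h_im_i|\,dt\le K\Bigl(\frac1T+\eps\Bigr)$ for all $T>0$.
\item In every state that is not two-stream, some synapse has $w_s>0$ and $v_s\le-\eps\mu/2$.
\item A trajectory that is two-stream at one time stays two-stream, with the same partition.
\end{enumerate}
Consequently every equilibrium is two-stream, and every convergent trajectory becomes two-stream in finite time. At an equilibrium with $B\ne0$, both streams are nonempty.
\end{theorem}

\begin{remark}
The reason is a sign argument. A synapse can resist decay only if its two factors sometimes have opposite signs. In an excitatory pool only the error can make a signal negative, and the error is weak. So one factor must be large, and it is then positive on every sample. The other must sometimes fall below zero. Following this alternative through the pool gives the partition. The threshold $\eps_0$ does not depend on $N$, on $d$ or on the number of samples.
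\end{remark}

\subsection{Gradient learning from every initial state}

We do not know whether trajectories converge in the plain regime. In the competitive regime they have a Lyapunov function, provided that the gain is \emph{matched}:
\begin{equation}\label{eq:matched}
g(\sigma(h))=\sigma'(h).
\end{equation}
For a saturating $\sigma$ this is a form of shunting. A large modulatory input turns down the neuron's driving output.

The benchmark is an ordinary recurrent network of $n$ neurons, with weights $\vartheta=(W,B,C)$ and objective
\begin{equation}\label{eq:loss}
\Loss(\vartheta)=\E\,F\bigl(C\sigma(h),y\bigr)+\frac\lambda2\|\vartheta\|_2^2+\mu\|\vartheta\|_1,
\qquad h=Bx+W\sigma(h).
\end{equation}
Its weights range over the set $\Theta$ given by Assumption~\ref{ass}(iv), with $W$ in place of $A$. The norm $\|\vartheta\|_1$ is linear on $\Theta$. Projected gradient flow is $d\vartheta/d\tau\in-\nabla\Loss(\vartheta)-N_\Theta(\vartheta)$, where $N_\Theta$ is the normal cone. We call its rest points \emph{stationary}. A two-stream pool has \emph{inference weights} $\vartheta=(A_{\Up\Up},B_{\Up},C_{\Up})$, where $B_\Up$ and $C_\Up$ are the rows of $B$ and the columns of $C$ indexed by $\Up$.

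\begin{theorem}[Self-assembly of gradient learning]\label{thm:main}
Suppose Assumption~\ref{ass}, the competitive regime, a matched gain, and $\eps\le\eps_0$. For almost every initial $z$, the matrix $J$ equals a fixed perfect matching after a finite time. Count time $t$ from then, and put $\tau=\eps t$ and $P=N+d+q$. Whatever the driving weights are at $t=0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The pool is two-stream, with a fixed partition and $|\Up|=|\Dn|=n$, for all
\[
\tau\ \ge\ \frac1\lambda\log\frac{P^2}{\eps\lambda}+\frac{KN}{\mu^2}.
\]
\item From the moment it is two-stream, the pool has exactly the output of the network \eqref{eq:loss} with its inference weights, and
\[
\frac{d\vartheta}{d\tau}\in-\nabla\Loss(\vartheta)+\zeta(\tau)-N_\Theta(\vartheta),
\qquad \|\zeta(\tau)\|_2\le KP^2e^{-\lambda\tau}.
\]
\item $\Loss(\vartheta(\tau))$ converges, and every limit point of $\vartheta(\tau)$ is stationary. Conversely, every stationary point of $\Loss$ occurs as the inference weights of an equilibrium of the pool.
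\end{enumerate}
\end{theorem}

\begin{remark}
Competition only forms the pairs, and it treats the two members of a pair alike. Everything else comes from \eqref{eq:rule}. Once weight decay has made the weights mirror-symmetric, that rule is the projected gradient flow of a single function $\Phi$ of all the driving weights (SI Theory, Step I3). All stationary points of $\Phi$ are two-stream, and on two-stream states $\Phi=\eps\Loss$. Building the circuit and training it are parts of one descent.
\end{remark}

\subsection{Small generic weights recruit every pair}

Theorem~\ref{thm:main} allows some neurons to end up disconnected. This cannot be avoided in a statement about all initial states, because $w=0$ is an equilibrium. The next result shows that from small generic weights no pair is lost during assembly, and assembly is fast.

\begin{theorem}[Recruitment]\label{thm:recruit}
Suppose Assumption~\ref{ass} and a matched gain, and let $J$ be a fixed perfect matching. Fix $B(0)$ with row sums at most $\theta$, such that the rows of partners have different Euclidean norms. Let $\Up$ contain the member of each pair with the larger norm. Let all other initial driving weights be at most $\alpha$.

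There are a constant $K'$ and a matrix $B^*$, independent of $\alpha$ and $\eps$, with
\[
\|B^*_i\|_2^2=\|B_i(0)\|_2^2-\|B_{\bar\imath}(0)\|_2^2>0\qquad(i\in\Up),
\]
such that the following hold for all sufficiently small $\alpha$ and $\eps$. Here $\vartheta^{\rm gd}$ is the projected gradient flow of $\Loss$ started at $(0,B^*,0)$.
\begin{enumerate}[label=(\alph*)]
\item For all $\tau\ge K'(\alpha+\eps)$, the pool is two-stream with inference stream $\Up$, and
\[
\|\vartheta(\tau)-\vartheta^{\rm gd}(\tau)\|_2\le K'(\alpha+\eps)\,e^{K'\tau}.
\]
\item $\displaystyle\lim_{\tau\to\infty}\Loss(\vartheta(\tau))\le\lim_{\tau\to\infty}\Loss(\vartheta^{\rm gd}(\tau))+o(1)$ as $\alpha,\eps\to0$.
\end{enumerate}
\end{theorem}

The condition on the norms holds almost surely if $B(0)$ has a density. The two partners erode each other's stimulus synapses at equal rates in squared norm. The one that runs out first becomes the error neuron. Unlike $K$, the constant $K'$ may depend on $B(0)$ and on all the fixed parameters, including $N$.

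\subsection{The sign constraint is needed}

Take a paired two-stream pool with matched gain, and let $j\in\Up$. The forbidden synapse from $j$ to its partner has product $p_{\bar\jmath}\,r_j=r_j^2$. Suppose that weights could become negative, with the constant decay pulling toward zero. This synapse would then leave zero whenever $\E r_j^2>\eps\mu$. The same would happen for nonnegative weights if the product in \eqref{eq:rule} had the opposite sign. In either variant, an appreciably active inference neuron destroys the scaffold.

\section{Discussion}

In this model the division into an inference stream and an error stream is a consequence of the learning rule. The only asymmetry supplied from outside is that stimuli are positive and comparatively large, while errors are signed and small.

\paragraph{What remains stipulated.} The model is given two classes of synapse and, as in \cite{liao}, a module that reports the error of each readout unit. Exact gradients also use reciprocal competing contacts, the matched gain \eqref{eq:matched}, and a linear response near rest. The competition runs independently of neural activity, and we give no bound on its duration.

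\paragraph{Scope.} Liao et al.\ study layered ReLU networks with signed weights. Our networks are smooth, excitatory and contractive, so our theorems do not contain theirs. The bound on loop gain attenuates signals along long paths, and assembly under strong coupling is open. Of the three architectural principles in \cite{liao}, we derive two: the streams, and the placement of driving and modulatory synapses. We do not derive the third, the absence of driving loops. Weak loops may remain within a stream, and in the setting of Theorem~\ref{thm:main} they are trained by their true gradient. Finally, gradient learning here means descent to stationary points, which need not be global minima.

\paragraph{Experimental predictions.} First, sustained coincidence of modulatory and driving input should eliminate the active driving synapses. Second, neurons should come to receive stimulus-locked input through one class of synapse or the other, but not strongly through both. Third, the fate of a neuron should follow the early strength of its sensory input relative to that of its partner, and reversing this balance early should exchange their roles.

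\section*{Materials and Methods}
All results are analytical, and no simulations were used. Complete proofs are in SI Theory.

\appendix
\section*{Supporting Information}
\section{Theory}

Lemmas~\ref{lem:proj}--\ref{lem:strong} describe the projected dynamics and the activity, and they give Theorem~\ref{thm:streams}. Lemma~\ref{lem:pair} forms the pairs. Steps I1--I5 prove Theorem~\ref{thm:main}, and Steps R1--R3 prove Theorem~\ref{thm:recruit}.

\subsection{Setup}

The letter $K$ denotes a constant that depends only on $\sigma,g,R,\Gamma$ and may change from line to line. Put $P=N+d+q$, $s_0=\min\sigma'$ and $s_1=\max\sigma'\ge1$. Put $M_1=\max\{M,s_1^2\}$ and $L=2\Gamma M_1$. We take $\eps_0\le1$ so small that, for $\eps\le\eps_0$,
\begin{equation}\label{eq:small}
2\Gamma\eps\le\theta,\qquad \Gamma M\eps\le\tfrac14,\qquad L^2\eps<\mu/2 .
\end{equation}
Lemma~\ref{lem:strong} reduces $\eps_0$ once more.

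On driving weights we use the inner product whose norm is
\[
\|w\|^2=\|B\|_F^2+\tfrac12\bigl(\|A\|_F^2+\|C\|_F^2+\|\bar C\|_F^2\bigr).
\]
On $\Wset$ we have $\|w\|^2\le KN$, and the sum of all driving weights is at most $KN$. In the plain regime, $J$ is included in $w$ as a fifth block.

The projected dynamics is the inclusion $\dot w\in v-N_\Wset(w)$. That is, for almost every $t$,
\begin{equation}\label{eq:vi}
\langle v-\dot w,\ w'-w\rangle\le0\qquad\text{for all }w'\in\Wset .
\end{equation}
Since $\Wset$ is a product over the blocks, the factor $\frac12$ in the norm does not affect \eqref{eq:vi}. On a compact convex set with a Lipschitz velocity field, such an inclusion has a unique Lipschitz solution from each initial point \cite{brezis}.

\begin{lemma}[Projected dynamics]\label{lem:proj}
Let $w$ and $w'$ solve projected dynamics on the same compact convex set, with velocities $v$ and $v'$. For almost every $t$:
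\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|\dot w\|^2=\langle v,\dot w\rangle$.
\item $\frac{d}{dt}\frac12\|w-w'\|^2\le\langle v-v',w-w'\rangle$.
\item If the set is $\Wset$ and $w_s>0$, then $\dot w_s\le v_s$.
\item If $v=-\nabla f(w)+\zeta$ with $f\in C^1$, then $\frac d{dt}f(w)\le\frac12\|\zeta\|^2-\frac12\|\dot w\|^2$.
\end{enumerate}
If $\zeta$ in (iv) decays exponentially, then $f(w(t))$ converges and every limit point of $w(t)$ is stationary for $f$.
\end{lemma}

\begin{proof}
By \eqref{eq:vi}, the function $u\mapsto\langle v(t)-\dot w(t),w(u)\rangle$ is maximal at $u=t$. Its derivative there vanishes, which is (i). Adding \eqref{eq:vi} for the two solutions gives (ii). Setting one weight to zero keeps $w$ in $\Wset$, and this choice of $w'$ gives (iii). By (i), $\frac d{dt}f=\langle\zeta,\dot w\rangle-\|\dot w\|^2$, which gives (iv).

If $\zeta$ decays exponentially, then $f+\frac12\int_t^\infty\|\zeta\|^2$ is nonincreasing and bounded, and $\int\|\dot w\|^2<\infty$. Let $w(t_k)\to w_*$ with $t_k\to\infty$. There are times $u_k\in[t_k,t_k+1]$ at which \eqref{eq:vi} holds, with $\dot w(u_k)\to0$ and $w(u_k)\to w_*$. Passing to the limit in \eqref{eq:vi} shows that $w_*$ is stationary.
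\end{proof}

\subsection{Activity in an excitatory pool}

A \emph{signal} is one of $x_k,e_k,a_i,r_i,p_i$, regarded as a function of the sample.

\begin{lemma}[Steady state]\label{lem:state}
Equation \eqref{eq:pool} has a unique solution $h\in[-R,R]^N$, and it is Lipschitz in $(w,J,\eps)$. For fixed $J$, changing $w$ to $w'$ changes $h_i$, $m_i$ and each signal by at most $K\sqrt P\,\|w-w'\|$, and
\begin{equation}\label{eq:lip}
\|v(w)-v(w')\|\le KP^{3/2}\|w-w'\|.
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*),noitemsep]
\item Every $h_i$ and every signal lies in $[-L\eps,K]$, and $|e_k|\le L\eps$.
\item If no driving path leads from an error line to $i$, then $h_i\ge0$.
\item If no driving path leads from a stimulus line to $i$, then $|h_i|\le2\Gamma\eps$ and $|a_i|,|r_i|\le L\eps$. A neuron $j$ whose modulatory inputs all come from such neurons has $|p_j|\le L\eps$.
\end{enumerate}
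\end{lemma}

\begin{proof}
The rows of $J$ sum to at most $1$ and $\sigma(0)=0$, so each $m_i$ lies in the range of $\sigma$. The map $h\mapsto r$ is $M$-Lipschitz in the sup norm and vanishes at $0$. The map $h\mapsto Bx+Ar+\bar Ce$ is therefore bounded by $R/4+R/2+\Gamma\eps\le R$. Its Lipschitz constant is at most $\frac12+\Gamma M\eps\le\frac34$. It has a unique fixed point, which is Lipschitz in the parameters.

Changing $w$ changes this map by at most $K$ times the largest absolute row sum of $w-w'$, and that row sum is at most $\sqrt{2P}\|w-w'\|$. This gives the bound on signals. There are at most $P^2$ driving synapses, so \eqref{eq:lip} follows.

Write $r=Gh$, where $G$ is diagonal with entries $g(m_j)\sigma(h_j)/h_j$. The ratio $\sigma(h_j)/h_j$ is read as $1$ when $h_j=0$. These entries lie in $[M_0,M]$, where $M_0=s_0\min g>0$. The matrix $AG$ is nonnegative with row sums at most $\frac12$. Hence
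\begin{equation}\label{eq:split}
h=h^x+h^e,\qquad h^x=\sum_{k\ge0}(AG)^kBx\ \ge0,\qquad h^e=\sum_{k\ge0}(AG)^k\bar Ce,\qquad \|h^e\|_\infty\le2\Gamma\eps .
\end{equation}
In case (ii) we have $h^e_i=0$, and in case (iii) we have $h^x_i=0$. The remaining bounds follow from the definition of $L$.
\end{proof}

Put $\rho=\mu/(2L)$, so that $L\eps<\rho$ by \eqref{eq:small}. A signal is \emph{strong} if it is at least $\rho$ on some sample. It \emph{dips} if it is negative on some sample.

\begin{lemma}[Strong signals do not dip]\label{lem:strong}
If $\eps_0$ is small enough in terms of $\sigma,g,R,\Gamma,\xi,\mu$, then every strong signal is positive on every sample.
\end{lemma}

\begin{proof}
Stimulus lines are always positive, and error lines are never strong. Each other signal is a positive multiple of $\nu^T\sigma(h)$, where $\nu\ge0$ does not depend on the sample and has sum at most $1$. The signal is at most $M_1\nu^Th_+$. If it is strong, then on some sample $\nu^Th_+\ge\rho':=\rho/M_1$.

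Choose an integer $k_0\ge1$ with $2^{-k_0}R\le\rho'/4$, and require $2\Gamma\eps\le\rho'/4$. The terms of $h^x$ with $k\ge k_0$ sum to at most $2^{-k_0}R$ in each coordinate. So on this sample
\[
\nu^T\sum_{k<k_0}(AG)^kBx\ \ge\ \rho'/2 .
\]
Mark any other sample with a tilde. Entrywise, $\tilde G\ge(M_0/M)G$ and $\tilde x\ge\xi x$. All terms are nonnegative, so
\[
\nu^T\tilde h^x\ \ge\ c_0:=\xi\,(M_0/M)^{k_0}\rho'/2 .
\]
Finally, $\sigma(h)\ge s_0h_+-s_1h_-$. With \eqref{eq:split} this gives $\nu^T\sigma(\tilde h)\ge s_0c_0-4s_1\Gamma\eps$, which is positive for small $\eps_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:streams}}

\paragraph{Part (a).} Let $Q_i\le K$ be the sum of squares of the driving weights onto neuron $i$. These synapses satisfy $\sum_sw_s\,\mathrm{pre}_s=h_i$. Lemma~\ref{lem:proj}(iii) therefore gives $\frac12\dot Q_i\le-\E[p_ih_i]$, so $\int_0^T\E[p_ih_i]\,dt\le K$. By Lemma~\ref{lem:state}(i), $p_ih_i\ge-K\eps$. Thus $s_0|h_im_i|\le|p_ih_i|\le p_ih_i+2K\eps$, and (a) follows.

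\paragraph{Part (b).} Suppose that every nonzero synapse has $v_s>-\eps\mu/2$. We show that the state is two-stream.

By \eqref{eq:rule}, each nonzero synapse has $\mathrm{post}_s\cdot\mathrm{pre}_s<-\eps\mu/2$ on some sample. On that sample one factor lies in $[-L\eps,0)$, so the other exceeds $\rho$. Hence
\begin{equation}\label{eq:alt}
\text{every nonzero synapse has one factor that is strong, and its other factor dips.}
\end{equation}
Let $\Dn$ be the set of neurons $i$ for which $p_i$ is strong, and let $\Up$ be the rest.

If $i\in\Up$, then by \eqref{eq:alt} every driving input to $i$ is strong. These inputs are always positive by Lemma~\ref{lem:strong}, so $h_i\ge0$. Therefore every neuron whose activity dips lies in $\Dn$.

If $i\in\Dn$, then $p_i$ does not dip, so by \eqref{eq:alt} every driving input to $i$ dips. Such an input is an error line or a neuron of $\Dn$. No driving path leads from the stimulus into $\Dn$, and so $|a_i|,|r_i|\le L\eps<\rho$ on $\Dn$.

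Neither error lines nor the outputs of $\Dn$ are strong, so neither can drive $\Up$. A readout synapse has the factor $e_k$, which is not strong. Its presynaptic neuron therefore has a strong output and lies in $\Up$. This proves conditions (i) and (ii) of Definition~\ref{def:two}.

In the plain regime, apply \eqref{eq:alt} to a nonzero $J_{ij}$. The end with strong activity lies in $\Up$, and the end that dips lies in $\Dn$. This is condition (iii).

Now let $J$ be a perfect matching. If $i\in\Dn$, then $|p_{\bar\imath}|\le L\eps$, so $\bar\imath\in\Up$. Suppose that both members of a pair lie in $\Up$. Then $p_i$ and $p_{\bar\imath}$ neither dip nor are strong, so by \eqref{eq:alt} the two neurons have no driving inputs. They are silent, and by \eqref{eq:alt} they have no driving outputs either. Moving one member of each such pair to $\Dn$ gives (iii) and preserves (i) and (ii).

\paragraph{Part (c).} Fix a partition, and consider a state that is two-stream for it. By Lemma~\ref{lem:state}(ii) and (iii),
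\[
a_\Up,\ r_\Up,\ p_\Dn,\ x\ \ge0,\qquad\qquad |a_\Dn|,\ |r_\Dn|,\ |p_\Up|,\ |e|\ \le L\eps .
\]
Each forbidden synapse takes both its factors from the first list or both from the second. By \eqref{eq:small}, its velocity is at most $L^2\eps^2-\eps\mu\le-\eps\mu/2$. By continuity, $v_s\le-\eps\mu/4$ for all forbidden $s$ on a neighborhood of the compact set of these states. In that neighborhood each forbidden $w_s^2$ is nonincreasing, by Lemma~\ref{lem:proj}(iii). So the set cannot be left.

\paragraph{Consequences.} At an equilibrium, Lemma~\ref{lem:proj}(iii) gives $v_s\ge0$ for every nonzero synapse, so the state is two-stream by (b). The limit of a convergent trajectory is an equilibrium, because solutions depend continuously on their initial states. The trajectory eventually stays in the neighborhood used in (c), where the forbidden weights reach zero in finite time. Finally, suppose $B_{ik}>0$ at an equilibrium. Then $i\in\Up$, and $p_i$ dips by \eqref{eq:alt}. So $i$ has a modulatory input, which comes from $\Dn$. \qed

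\subsection{Pairing}

\begin{lemma}\label{lem:pair}
Under \eqref{eq:compete}, the rows of $J$ always sum to at most $1$. For almost every initial $z$, the matrix $J$ equals a fixed perfect matching after a finite time.
\end{lemma}

\begin{proof}
The total $Z_i=\sum_jz_{ij}$ obeys $\dot Z_i\le\sum_jz_{ij}(1+z_{ij}-2Z_i)\le Z_i(1-Z_i)$. So $Z_i\le1$ at all times, and at most one contact of $i$ exceeds $\frac12$. This proves the first claim.

Index the contacts by $c$, and write $c\sim c'$ if two distinct contacts share a neuron. With $z_c=u_c^2$, equation \eqref{eq:compete} is the gradient flow of the coercive polynomial
\[
\Psi(u)=-\frac14\sum_cu_c^2+\frac18\sum_cu_c^4+\frac12\sum_{\{c,c'\}:\,c\sim c'}u_c^2u_{c'}^2 .
\]
We use two standard results. A bounded trajectory of an analytic gradient flow converges to a critical point \cite{loj}. For a $C^1$ map with everywhere invertible derivative, the set of points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ has measure zero \cite{lee}. Apply the second result to the time-one map. Almost every trajectory then converges to a critical point at which $\nabla^2\Psi\succeq0$.

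At a critical point with $u_c,u_{c'}\ne0$ and $c\sim c'$, the Hessian has diagonal entries $u_c^2,u_{c'}^2$ and off-diagonal entry $2u_cu_{c'}$. This principal minor is negative. So the support of the limit is a matching, and $z_c=1$ on it. If two neurons were unmatched, the contact between them would have diagonal Hessian entry $-\frac12$. Since $N$ is even, the matching is perfect. Eventually its contacts exceed $\frac34$ and all others are below $\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:pair} we may take $J$ to be a fixed perfect matching, so $J=J^T=J^{-1}$. With the matched gain, $r_{\bar\imath}=\sigma'(h_i)\sigma(h_{\bar\imath})=p_i$. Thus, in every state,
\begin{equation}\label{eq:pJr}
p=Jr .
\end{equation}

\paragraph{I1 (mirror symmetry).} Define
\[
\Mir(A,B,C,\bar C)=(JA^TJ,\ B,\ \bar C^TJ,\ JC^T).
\]
This is an isometric involution that permutes the synapses and preserves $\Wset$. Call $w$ \emph{symmetric} if $\Mir w=w$. The orthogonal projection $\Pi=\frac12(I+\Mir)$ onto symmetric states maps $\Wset$ into itself.

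By \eqref{eq:pJr}, the array of products $(pr^T,px^T,er^T,pe^T)$ is fixed by $\Mir$, whether or not $w$ is symmetric. So $v-\Mir v=-\eps\lambda(w-\Mir w)$. The path $\Mir w$ solves the projected dynamics with velocity $\Mir v$. Lemma~\ref{lem:proj}(ii) gives
\begin{equation}\label{eq:kp}
\|w(t)-\Mir w(t)\|\le e^{-\eps\lambda t}\,\|w(0)-\Mir w(0)\|\le K\sqrt P\,e^{-\eps\lambda t}.
\end{equation}

\paragraph{I2 (two-stream states compute the gradient).} In a two-stream state each pair has one member in $\Up$ and one in $\Dn$. For $i\in\Up$, Lemma~\ref{lem:state}(iii) and \eqref{eq:small} give $|h_{\bar\imath}|\le\theta$. Hence
\[
r_i=\sigma(h_i),\qquad \delta_i:=p_i=r_{\bar\imath}=\sigma'(h_i)\,h_{\bar\imath}.
\]
The first identity shows that $\Up$ is exactly the network \eqref{eq:loss}, with $W=A_{\Up\Up}$. That network has a unique state because $s_1\le M$.

Let $D_u=\diag\sigma'(h_\Up)$. For $i,j\in\Up$, put $\bar W_{ij}=A_{\bar\imath\bar\jmath}$ and $(\bar C_\Dn)_{ik}=\bar C_{\bar\imath k}$. The second identity gives $\delta=D_u(\bar W\delta+\bar C_\Dn e)$, so
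\[
\delta=(I-D_u\bar W)^{-1}D_u\bar C_\Dn\,e .
\]
On the other hand, differentiating $h_\Up=B_\Up x+W\sigma(h_\Up)$ gives
\[
\eps\nabla_\vartheta F=(\delta^*a_\Up^T,\ \delta^*x^T,\ e\,a_\Up^T),\qquad
\delta^*=(I-D_uW^T)^{-1}D_uC_\Up^T\,e .
\]
The products in \eqref{eq:rule} for the inference weights are the same expressions, with $\delta$ in place of $\delta^*$.

Both inverses have sup-norm operator norm at most $2$. The differences $\bar W-W^T$ and $\bar C_\Dn-C_\Up^T$ are blocks of $w-\Mir w$. So $\|\delta-\delta^*\|_\infty\le K\eps\sqrt P\,\|w-\Mir w\|$. The velocity of $\vartheta$ is therefore $\eps(-\nabla\Loss(\vartheta)+\zeta)$, with
\begin{equation}\label{eq:zeta}
\|\zeta\|_2\le KP^{3/2}\|w-\Mir w\| .
\end{equation}
In a two-stream state, replacing $\vartheta$ by any element of $\Theta$ keeps $w$ in $\Wset$. So \eqref{eq:vi} restricts to the projected dynamics on $\Theta$. Together with \eqref{eq:kp} and Theorem~\ref{thm:streams}(c), this proves part (b).

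\paragraph{I3 (a Lyapunov function for the whole pool).} Let $w$ be symmetric, but not necessarily two-stream. Then $AJ$ is a symmetric matrix, and \eqref{eq:pJr} gives $Ar=AJp$ and $Cr=\bar C^Tp$. For one sample, treat $h$ and $p$ as independent variables and define
\begin{equation}\label{eq:action}
S(h,p;w)=\tfrac12\sigma(h)^TJ\sigma(h)-p^Th+p^TBx+\tfrac12p^TAJp+\eps F(\bar C^Tp,y).
\end{equation}
Its partial gradients are
\[
\nabla_hS=\sigma'(h)\odot J\sigma(h)-p,\qquad
\nabla_pS=-h+Bx+AJp+\eps\bar C\,\nabla F(\bar C^Tp,y).
\]
Both vanish at the solution of \eqref{eq:pool}. Evaluate $S$ there and put
\[
\Phi(w)=\E S+\eps\Bigl(\frac\lambda2\|w\|^2+\mu\langle\mathbf 1,w\rangle\Bigr),
\]
where $\mathbf 1$ is the array of ones.

The solution is Lipschitz in $w$, and $S$ is $C^2$ and stationary in $(h,p)$. So only the explicit dependence on $w$ contributes to the derivative. In a symmetric direction $dw$ we have $p^Td\bar C\,e=e^TdC\,r$, and hence
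\[
dS=p^TdB\,x+\tfrac12\bigl(p^TdA\,r+p^Td\bar C\,e+e^TdC\,r\bigr).
\]
This says that $\nabla\Phi=-v$ on symmetric states, for our inner product. The function $f=\Phi\circ\Pi$ on $\Wset$ therefore satisfies
\begin{equation}\label{eq:grad}
\nabla f(w)=-v(\Pi w).
\end{equation}

Suppose that $w$ is symmetric and two-stream. By I2, the first term of \eqref{eq:action} is $\sum_{i\in\Up}a_ih_{\bar\imath}$. The second is $-\delta^Th_\Up-\sum_{i\in\Up}a_ih_{\bar\imath}$. The third and fourth add up to $\delta^T(B_\Up x+Wa_\Up)=\delta^Th_\Up$. So $S=\eps F$, and
\begin{equation}\label{eq:PhiL}
\Phi(w)=\eps\Loss(\vartheta).
\end{equation}

The function $f$ attains its minimum on $\Wset$ at some symmetric point. By \eqref{eq:grad} that point is an equilibrium, so it is two-stream by Theorem~\ref{thm:streams}. Equation \eqref{eq:PhiL} then gives
\begin{equation}\label{eq:floor}
f\ge-\Gamma\eps\qquad\text{on all of }\Wset .
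\end{equation}

\paragraph{I4 (time to separation).} By \eqref{eq:grad}, $v(w)=-\nabla f(w)+\chi$, where $\chi=v(w)-v(\Pi w)$. By \eqref{eq:lip} and \eqref{eq:kp}, $\|\chi(t)\|\le KP^2e^{-\eps\lambda t}$. Put
\[
t_1=\frac1{\eps\lambda}\log\frac{P^2}{\eps\lambda}.
\]
Then $\int_{t_1}^\infty\|\chi\|^2dt\le K\eps$. For $t\ge t_1$, the values of $h_i$ and $m_i$ at $w(t)$ and at $\Pi w(t)$ differ by at most $K\eps$.

Apply Theorem~\ref{thm:streams}(a) on $[t_1,t_1+1/\eps]$ and sum over $i$. At some time $t_2$ in this interval, $\sum_i\E|h_im_i|\le KN\eps$. The same bound holds at $\Pi w(t_2)$. At that state, substituting \eqref{eq:pool} into \eqref{eq:action} gives
\[
S=\tfrac12\sum_ia_im_i-\tfrac12p^TAr-p^T\bar Ce+\eps F .
\]
Here $|a_im_i|\le s_1|h_im_i|$. By Lemma~\ref{lem:state}(i), each product $p_ir_j$ or $p_ie_k$ is at least $-K\eps$. The weights are nonnegative with total at most $KN$. Therefore $f(w(t_2))\le KN\eps$.

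Lemma~\ref{lem:proj}(iv) and \eqref{eq:floor} now give
\[
\int_{t_2}^\infty\|\dot w\|^2dt\le KN\eps .
\]
Suppose that the pool is not two-stream at a time $t_3>t_2$. By Theorem~\ref{thm:streams}(c) it was not two-stream at any earlier time. By Theorem~\ref{thm:streams}(b) and Lemma~\ref{lem:proj}(iii), $\|\dot w\|^2\ge\eps^2\mu^2/8$ almost everywhere on $[t_2,t_3]$. Hence $\eps(t_3-t_2)\le KN/\mu^2$. Since $\eps t_2\le\eps t_1+1$, part (a) follows after enlarging $K$.

\paragraph{I5 (limits and equilibria).} The first claim of part (c) follows from part (b) and Lemma~\ref{lem:proj}, applied on $\Theta$.

For the converse, let $\vartheta$ be stationary. Choose one neuron from each pair to form $\Up$. Let $w$ be the symmetric two-stream state with inference weights $\vartheta$. Take any $w'\in\Wset$, and let $\vartheta'\in\Theta$ consist of the inference coordinates of $\Pi w'$. The velocity $v(w)$ is symmetric. Its forbidden coordinates are negative, and by I2 its inference coordinates equal $-\eps\nabla\Loss(\vartheta)$. Therefore
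\[
\langle v(w),w'-w\rangle=\langle v(w),\Pi w'-w\rangle\le-\eps\,\nabla\Loss(\vartheta)\cdot(\vartheta'-\vartheta)\le0 .
\]
So $w$ is an equilibrium. \qed

\subsection{Proof of Theorem~\ref{thm:recruit}}

Let $\Dn$ be the set of partners of $\Up$. In this proof, the constants in $O(\cdot)$ may depend on $B(0)$ and the fixed parameters. They do not depend on $\alpha$, $\eps$ or the other initial weights.

\paragraph{R1 (the contest within a pair).} First set $\alpha=\eps=0$. Then all signals are nonnegative and all velocities are nonpositive. The matrices $A,C,\bar C$ stay at zero, and only the constraint $B\ge0$ acts. The rows of $B$ do not increase, so $h=Bx$ stays in the linear range of $\sigma$.

Let $\Sigma=\E[xx^T]$. The positive entries of the row $B_i$ move with velocity $-B_{\bar\imath}\Sigma$. Thus
\[
\frac d{dt}\|B_i\|_2^2=-2B_i\Sigma B_{\bar\imath}^T=\frac d{dt}\|B_{\bar\imath}\|_2^2 .
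\]
So $\Delta_i=\|B_i\|_2^2-\|B_{\bar\imath}\|_2^2$ is constant, and it is positive for $i\in\Up$. The entries of $\Sigma$ are at least $\xi^2$. Each positive entry of $B_{\bar\imath}$ therefore falls at a rate of at least $\xi^2\|B_i\|_1\ge\xi^2\sqrt{\Delta_i}$.

By some finite time $t_0$, all rows in $\Dn$ are zero and the motion stops. Call the final state $w^*$, and call its rows in $\Up$ the matrix $B^*$. Then $\|B_i^*\|_2^2=\Delta_i$.

The velocity is Lipschitz in $(w,\eps)$. By Lemma~\ref{lem:proj}(ii) and Gr\"onwall's inequality, the actual trajectory satisfies $\|w(t_0)-w^*\|=O(\alpha+\eps)$.

\paragraph{R2 (removal of the forbidden synapses).} At $w^*$ we have $p_{\bar\imath}=r_i\ge\xi\sqrt{\Delta_i}$ for $i\in\Up$, on every sample. So there are a ball $\mathcal N$ around $w^*$ and a number $c>0$ with the following property. In $\mathcal N$, for all small $\eps$, every synapse into $\Dn$ from $\Up$ or from a stimulus line has velocity at most $-c$. We estimate the motion while the trajectory is in $\mathcal N$.

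These synapses have size $O(\alpha+\eps)$ at time $t_0$. They vanish within a further time $O(\alpha+\eps)$ and then stay at zero. The speed is bounded by Lemma~\ref{lem:proj}(i), so $w$ moves by $O(\alpha+\eps)$ meanwhile.

From then on no driving path leads from the stimulus into $\Dn$. By Lemma~\ref{lem:state}(iii), $|r_\Dn|$ and $|p_\Up|$ are at most $L\eps$. Every other synapse has a factor among $r_\Dn,p_\Up,e$, so its velocity is $O(\eps)$. The synapses held at zero do not contribute to $\langle v,\dot w\rangle$, and Lemma~\ref{lem:proj}(i) gives $\|\dot w\|=O(\eps)$.

The remaining forbidden synapses take both factors from $r_\Dn,p_\Up,e$, so their velocities are at most $-\eps\mu/2$. They vanish within a time $O((\alpha+\eps)/\eps)$, during which $w$ moves by $O(\alpha+\eps)$.

The total displacement is $O(\alpha+\eps)$. For small $\alpha$ and $\eps$, the trajectory therefore remains in $\mathcal N$ throughout these stages. At some $\tau_1=O(\alpha+\eps)$ it is two-stream for $(\Up,\Dn)$ and within $O(\alpha+\eps)$ of $w^*$. It stays two-stream by Theorem~\ref{thm:streams}(c).

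\paragraph{R3 (comparison with gradient flow).} Since $\Mir$ fixes $B$, we have $\|w(0)-\Mir w(0)\|=O(\alpha)$. By \eqref{eq:kp} and \eqref{eq:zeta}, $\|\zeta(\tau)\|_2=O(\alpha e^{-\lambda\tau})$ for $\tau\ge\tau_1$. At time $\tau_1$, both $\vartheta$ and $\vartheta^{\rm gd}$ are within $O(\alpha+\eps)$ of $(0,B^*,0)$. The gradient $\nabla\Loss$ is Lipschitz on $\Theta$. Lemma~\ref{lem:proj}(ii) and Gr\"onwall's inequality give part (a).

For any fixed $T>0$, Lemma~\ref{lem:proj}(iv) and part (a) give
\[
\lim_{\tau\to\infty}\Loss(\vartheta(\tau))\le\Loss(\vartheta(T))+O(\alpha^2)=\Loss(\vartheta^{\rm gd}(T))+o(1)
\]
as $\alpha,\eps\to0$. Letting $T\to\infty$ proves part (b). \qed

\end{document}
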